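# Federated Learning at Scale Without a Group Oracle: What Client Intermittency Reveals

Claude

*Autonomous unpublished manuscript*

***Abstract*—In very large federated learning systems a client is rarely seen twice, so the bias caused by uneven availability is corrected for groups of clients rather than for individuals. This correction relies on an oracle that tells each client its group. We determine when the oracle can be removed and what its removal costs. Suppose there are $M$ unknown groups, their shares among the available clients vary in an unknown way, and each client holds $n$ samples and appears once. The answer is governed by an integer $e$: the least degree of a real rational curve through the groups' availability profiles, where a profile may be skipped at unit cost. If $n\ge 2M-1-e$, an algorithm that sees only sums of client messages attains the $O(1/\sqrt T)$ rate for the group-weighted non-convex objective. If $n<2M-1-e$ and all shares are positive, no algorithm is consistent. For almost every availability pattern, we also find the number of clients needed to minimize the worst-group loss over $2^d$ models to accuracy $\epsilon$, with observed availability states and no separation between groups. For small $\gamma=\epsilon\sqrt n$ it is $\Theta(d\gamma^{-2}+\gamma^{-2M})$ if the profiles are linearly independent, and $\Theta(d\gamma^{-4}+\gamma^{-2(2M-1-e)})$ otherwise. For large models, sufficiently rich intermittency therefore replaces the oracle at the cost of a constant factor.**

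***Index Terms*—Federated learning, client intermittency, latent groups, minimax rates, rational curves.**

## I. INTRODUCTION

Cross-device federated learning (FL) trains a model on data held by devices that come and go. Ribero, Vikalo and de Veciana [1] study the regime in which a device is unlikely to participate more than once. Their clients form $M$ groups with data distributions $\mathcal D_1,\dots,\mathcal D_M$, and the objective is

$$F(\mathbf w)=\sum_{j=1}^M p_jF_j(\mathbf w),\qquad F_j(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_j}f(\mathbf w;\xi).\tag{1}$$

Their algorithm, FLICS-OPT, divides each update by the long-term participation of the sender's group. They report an $O(1/\sqrt T)$ convergence rate and, in experiments, improved worst-group accuracy.

The method needs an oracle that returns each client's group. Such an oracle is hardest to build in the very regime that motivates it, since a client that appears once with a few samples cannot be clustered reliably. We ask whether the oracle is necessary, and how many clients it is worth.

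Intermittency affects the answer in two ways. It creates the bias, but it also shows the server different mixtures of the same groups. One might expect the benefit to be measured by the number of linearly independent mixtures. We show that it is measured by a finer, nonlinear invariant.

### A. Contributions

We define the *degree* $e$ of an availability pattern and put $D=2M-1-e$.

1. **An exact threshold.** For every pattern with positive shares, $D$ samples per client are necessary and sufficient to optimize (1) without an oracle. The rate $O(1/\sqrt T)$ is retained (Theorem 1).
2. **The minimax cost.** For almost every pattern, the same integer $D$ gives the exact exponent of the sample complexity when groups may be arbitrarily similar. The model size enters through a separate additive term (Theorems 2 and 3). The upper bound recovers the loss functions of all groups, while the lower bound holds already for finding one good worst-group model.
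3. **Values of the degree.** Constant availability gives $D=2M-1$, and independent profiles give $D=M$. Time-zone shifts of one daily cycle with $\ell$ harmonics give $D=2M-1-2\ell$. Three generic availability states give $D=\lfloor(5M-4)/3\rfloor$ (Proposition 1).

### B. Related Work

Methods for unknown client availability [2], [3] rely on repeated participation. For clients that appear once, [2] suggests grouping by known attributes. Clustered FL [4], [5] estimates memberships under separation assumptions, and [6] models day and night populations by a shifting mixture. Worst-group learning is studied with group labels in [7], [8].

For mixtures with constant weights, the threshold $2M-1$ is classical [9], [10]. The corresponding rate without separation is due to Heinrich and Kahn [11] and Wu and Yang [12]. Doss, Wu, Yang and Zhou [13] obtain the rate $(d/K)^{1/4}+K^{-1/(4M-2)}$ for $K$ samples from a $d$-dimensional Gaussian mixture. We borrow moment comparison by interpolation from [12], and the plan of reducing dimension before matching moments from [13].

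Varying weights are known to help identification [14]. The closest results come from signal processing. The uniqueness condition of Wax and Ziskind [15], transferred to moments, reads $n\ge2M-r$ for weights of rank $r$; they also use dimension counting to treat generic weights. In super-resolution, Liu et al. [16] show that illuminations of full rank improve the stability exponent from $2M-1$ to $M$. To our knowledge, the exact threshold for a given pattern, the exponents between these two endpoints, and the joint dependence on model size and local sample size are new.

**Remark 1.** Our thresholds are worst-case over the group distributions. Additional assumptions, such as linear independence of the $\mathcal D_j$, can lower them [10].

## II. PRELIMINARIES

**Notation.** We write $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial $h$ and $\boldsymbol\theta\in\mathbb R^M$, we let $h(\boldsymbol\theta)=(h(\theta_j))_j$ and $\Theta=\operatorname{diag}(\boldsymbol\theta)$. The sum of the absolute values of the coefficients of $h$ is $|h|_1$. The Hausdorff distance between two finite sets is the largest distance from a point of either set to the other set.

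### A. Federated Learning

The number of groups $M\ge2$ is known. A client of group $j$ holds $n$ independent samples from $\mathcal D_j$. Neither the client nor the server knows $j$, and the distributions are unknown. Besides (1), we consider the worst-group loss $\max_jF_j(\mathbf w)$.

### B. System model

In round $t$ the system is in a state $c(t)\in[R]$ and the budget admits $k(t)\ge2$ clients. In state $c$, group $j$ has $a_{cj}$ available clients. We use the large-population model: given all states and budgets, the participants are new and independent, and a participant in state $c$ belongs to group $j$ with probability $\pi_{cj}=a_{cj}/\sum_i a_{ci}$.

**Definition 1.** *A **pattern** is a row-stochastic matrix $\Pi=(\pi_{cj})\in\mathbb R^{R\times M}$ with no zero column. Its columns are the **profiles** of the groups. It is **positive** if all its entries are. We put $\sigma(\Pi)=\min_{\|\mathbf u\|=1}\|\Pi\mathbf u\|$.*

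The pattern is unknown to the server.

**Definition 2.** *Let $A\in\mathbb R^{R\times M}$ have columns $\mathbf a_j$. Its **degree** $e(A)$ is the least $e\ge-1$ such that*

$$\Gamma(\theta_j)=\lambda_j\mathbf a_j,\qquad j\in[M],\tag{2}$$

*for some distinct reals $\theta_j$, some reals $\lambda_j$ that are not all zero, and some polynomial map $\Gamma:\mathbb R\to\mathbb R^R$ of degree at most $e$. The zero map has degree $-1$. We put $D(A)=2M-1-e(A)$.*

Projectively, $\Gamma$ is a rational curve through the profiles. Taking $\lambda_j=0$ skips profile $j$ and costs one linear factor. Every pattern has $0\le e\le M-1$. Rescaling rows or columns preserves the degree, so it can be computed from the counts $a_{cj}$.

**Definition 3.** *For $0\le e\le M-1$, let*

$$\rho_e(\Pi)=\inf\{\|\Pi-A\|:A\in\mathbb R^{R\times M},\ e(A)<e\}.$$

*The pattern is **regular** if $\rho_{e(\Pi)}(\Pi)>0$, that is, if small perturbations cannot lower its degree.*

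Almost every pattern is regular (Proposition 1).

## III. THE WEIGHTING MODEL

### A. Algorithm description

The algorithm never classifies a client. It learns a signed weight whose *expectation* in group $j$ is $p_j/s_j$, where $s_j$ is that group's long-term share.

**Client statistics.** Fix a function $\phi$ from samples to $[0,1]$, called the probe, and let $\theta_j=\mathbb E_{\mathcal D_j}\phi$. Put $\bar n=\min\{n,2M-1\}$. A client computes $z_l=\prod_{i\le l}\phi(\xi_i)$ for $0\le l\le\bar n$. For $h=\sum_lh_lx^l$, write $\langle\mathbf z,h\rangle=\sum_lh_lz_l$. In group $j$, this statistic has mean $h(\theta_j)$.

**Aggregation.** The server finds the polynomial with roots $\theta_j$ by a version of Prony's method. It multiplies statistics of different clients from the same round, so it does not need to observe the states.

---

**Algorithm 1** Group-weighted training without a group oracle.

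**Input:** $M$, weights $\mathbf p$, probe $\phi$, horizon $T$, smoothness constant $L$, model $\mathbf w^0$.

1. Set $T_1=\lfloor T/2\rfloor$ and $\tau=\lfloor\sqrt{T_1}\rfloor$.
2. In each round $t\le T_1$, split the clients into two nonempty sets and collect their averages $\mathbf z'(t)$ and $\mathbf z''(t)$.
3. Form $\widehat H(g,h)=T_1^{-1}\sum_{t\le T_1}\langle\mathbf z'(t),g\rangle\langle\mathbf z''(t),h\rangle$.
4. Minimize $\sum_{l=0}^{\bar n-M}\widehat H(x^lQ,x^lQ)$ over monic polynomials $Q$ of degree $M$.
5. Let $\widehat\Lambda_1,\dots,\widehat\Lambda_M$ be the Lagrange basis at the roots of the minimizer, in increasing order. Set $\hat s_j=\widehat H(\widehat\Lambda_j,1)$ and $\hat\psi=\sum_jp_j\widehat\Lambda_j/\hat s_j$. Return $\mathbf w^0$ if there is no unique minimizer, its roots are not real and distinct, or some $\hat s_j\le0$.
6. For $i=0,\dots,\tau-1$: during the next $\tau$ rounds, each client sends $\langle\mathbf z,\hat\psi\rangle\nabla f(\mathbf w^i;\xi_M)$. Let $\Delta^i$ be the mean of the $\tau$ round averages, and set $\mathbf w^{i+1}=\mathbf w^i-\Delta^i/L$.

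**Output:** $\hat{\mathbf w}$, uniform on $\mathbf w^0,\dots,\mathbf w^{\tau-1}$.

---

**Remark 2.** The server uses only sums of messages, so secure aggregation applies. Its extra work is one linear system of order $M$ and the roots of one polynomial.

### B. Analysis of the algorithm

**Assumption 1.** *There are $\omega_c>0$ and $C_0$ such that, in every window of $m$ rounds, the frequency of each state $c$ differs from $\omega_c$ by at most $C_0/m$ in mean square.*

This covers i.i.d. states, cycles and irreducible finite Markov chains. The long-term shares are $s_j=\sum_c\omega_c\pi_{cj}$.

**Assumption 2.** *$F$ is $L$-smooth and bounded below, $\mathbb E_{\mathcal D_j}\nabla f(\mathbf w;\xi)=\nabla F_j(\mathbf w)$, and $\|\nabla f\|\le G$.*

**Assumption 3.** *The probe means $\theta_j$ are distinct. The weights $p_j$ are assigned to groups in increasing order of these means.*

The ordering is irrelevant for equal weights. If the $\mathcal D_j$ are distinct laws on a standard Borel space, a random probe has distinct means almost surely: take $\phi=\sum_{i\ge1}2^{-i}U_i\mathbf 1_{E_i}$, where the $E_i$ enumerate a countable generating algebra and the $U_i$ are independent and uniform on $[0,1]$.

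**Theorem 1.** *(a) Under Assumptions 1–3, if $n\ge D(\Pi)$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2=O(1/\sqrt T).$$

*The constant depends on the problem and the probe, but not explicitly on the model dimension.*

*(b) Let $\Pi$ be positive and $n<D(\Pi)$. Every neighborhood of $\Pi$ contains a pattern $\Pi'$ with the following property. There are two problems with patterns $\Pi$ and $\Pi'$, a common loss and probe, and $p_j=1/M$, which satisfy Assumptions 2–3. For some $c_0>0$ and every $T$, every algorithm has $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge c_0$ on one of them. This holds even if the server observes the states and reads the data of every available client.*

**Discussion of Theorem 1.** Suppose a competing set of groups has probe means at the roots of $Q$. To match all moments up to order $n$, the vector $\mathbf q=Q(\boldsymbol\theta)$ must satisfy $\Pi\Theta^l\mathbf q=0$ for $0\le l\le n-M$. By Lemma 1, these equations have a nonzero solution for some $\boldsymbol\theta$ exactly when $e(\Pi)\le2M-2-n$. This is why rational curves appear.

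**Optimal rates without separation.** The constant in Theorem 1 deteriorates as groups approach one another. We now give guarantees that are uniform over all distributions.

Let $\mathcal W$ be a set of at most $2^d$ models, $d\ge1$, and let $0\le f\le1$. An infinite class can be handled through a finite uniform cover of its losses. Here we assume that the server observes the state label, such as the hour of the day, and receives $K$ clients in each state. It still does not know $\Pi$. Put

$$\gamma=\epsilon\sqrt n.$$

When $\gamma$ is small, a single client cannot in general detect a difference of $\epsilon$ in loss.

**Theorem 2.** *For every $M,R$ and $\alpha>0$ there are a constant $C_*$ and an estimator with the following property. Let all column averages of $\Pi$ be at least $\alpha$. Let $0\le e\le M-1$, $n\ge2M-1-e$ and $\gamma\le1$, and suppose that*

$$K\ge C_*\left(\frac{d}{\gamma^2(\sigma(\Pi)^2+\gamma^2)}+\frac1{\rho_e(\Pi)^2\,\gamma^{2(2M-1-e)}}\right).\tag{3}$$

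*Then, for all $\mathcal D_1,\dots,\mathcal D_M$, with probability at least $3/4$ the estimates $\{\widehat F_1,\dots,\widehat F_M\}$ are within Hausdorff distance $\epsilon$ of $\{F_1,\dots,F_M\}$ in the supremum norm on $\mathcal W$. The estimator does not use $\Pi$ or $e$.*

This has three consequences.

- A minimizer of $\max_i\widehat F_i$ has excess worst-group loss at most $2\epsilon$.
- The minimizers of the individual $\widehat F_i$ include a $2\epsilon$-optimal personalized model for every group.
- If the $F_j$ are pairwise more than $2\epsilon$ apart, the matching is a bijection. Every objective (1) is then recovered to accuracy $\epsilon$, up to relabeling.

For a set $\mathcal U$ of patterns, let $K^*(\mathcal U,n,d,\epsilon)$ be the least $K$ for which some algorithm returns a model with excess worst-group loss at most $\epsilon$, with probability at least $3/4$, on every such problem with pattern in $\mathcal U$.

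**Theorem 3.** *Let $\mathcal U$ be a neighborhood of a positive pattern $\Pi$. There is $c_0>0$ such that, for all $n,d\ge1$ and $\gamma\le c_0$,*

$$K^*\ge c_0\left(\frac{d}{\gamma^2(\sigma(\Pi)^2+\gamma^2)}+\frac1{\gamma^{2D(\Pi)}}\right),$$

*and $K^*=\infty$ if $n<D(\Pi)$.*

Both $\sigma$ and $\rho_e$ are 1-Lipschitz in $\Pi$, so the two theorems combine as follows.

**Corollary 3.1.** *Let $\mathcal U$ be a sufficiently small neighborhood of a positive regular pattern $\Pi$. For $n\ge D(\Pi)$ and $\gamma\le c_0$,*

$$K^*=\begin{cases}\Theta\big(d\gamma^{-2}+\gamma^{-2M}\big),&\operatorname{rank}\Pi=M,\\[2pt]\Theta\big(d\gamma^{-4}+\gamma^{-2(2M-1-e(\Pi))}\big),&\operatorname{rank}\Pi<M.\end{cases}$$

*The constants do not depend on $n$, $d$ or $\epsilon$.*

**Discussion of Corollary 3.1.** With an oracle, the complexity is $\Theta(d\gamma^{-2})$. If the profiles are independent and $d\ge\gamma^{-2(M-1)}$, the oracle is therefore worth only a constant factor. A single linear dependence among the profiles makes it worth a factor of order at least $\gamma^{-2}$, however large the model.

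## IV. AVAILABILITY MODELS

We now evaluate the degree. The values below are proved, and no experiments are reported.

**Proposition 1.**

*(i) A pattern of rank $r$ satisfies $r-1\le e\le M-1-\lfloor(M-1)/r\rfloor$ and $\rho_{r-1}>0$.*

*(ii) Let $a_{cj}=N_j\,S(t_c-\varphi_j)$, where $N_j>0$ and $S$ is a positive trigonometric polynomial of degree $\ell$ whose Fourier coefficients of orders $0,\dots,\ell$ are nonzero. Let the times $t_c$ be distinct modulo $2\pi$, and likewise the phases $\varphi_j$. If $R,M\ge2\ell+1$, the pattern is regular and $e=2\ell$.*

*(iii) Almost every positive count matrix gives a regular pattern. If $2\le R\le M$, almost every such matrix satisfies*

$$M+2\left\lfloor\frac{M-1}{R+1}\right\rfloor\le D\le M+\left\lfloor\frac{2M-4}{R}\right\rfloor,\tag{4}$$

*with equality on the right when $R\in\{2,3\}$.*

TABLE I: Exact values for $M=20$ groups.

| Availability | Rank | Degree $e$ | Threshold and exponent $D$ |
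|---|---|---|---|
| Constant | 1 | 0 | 39 |
| Generic day and night | 2 | 1 | 38 |
| Time zones, one harmonic | 3 | 2 | 37 |
| Three generic states | 3 | 7 | 32 |
| Time zones, three harmonics | 7 | 6 | 33 |
| Independent profiles | 20 | 19 | 20 |

Patterns of equal rank can have different exponents, and a pattern of rank 3 can be more informative than one of rank 7.

## V. CONCLUSION

The cost of learning without group labels from one-time clients is governed by the degree of the availability pattern. It gives the exact number of samples a client must hold and, for regular patterns, the exact minimax exponent.

The results have limits. The constants can grow rapidly with $M$. The estimator of Theorem 2 searches over $\mathcal W$ and uses state labels, unlike Algorithm 1. The lower bounds assume positive shares, and patterns in which groups vanish entirely may be easier. The exact exponent for irregular patterns remains open.

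## APPENDIX A: NOTATION

TABLE II: Frequently used symbols.

| Symbol | Meaning |
|---|---|
| $M,\ R$ | numbers of groups and states |
| $n,\ \bar n$ | samples per client, and $\min\{n,2M-1\}$ |
| $K,\ d,\ \gamma$ | clients per state, model size in bits, and $\epsilon\sqrt n$ |
| $e,\ D$ | degree, and $2M-1-e$ |
| $\sigma,\ \rho_e$ | distances to rank below $M$ and to degree below $e$ |
| $P$ | the polynomial $\prod_j(x-\theta_j)$ |

## APPENDIX B: PROOFS OF THE MAIN RESULTS

The lemmas used here are proved in Appendix C.

### Proof of Theorem 1

*(a)* Define

$$H(g,h)=\sum_c\omega_c\,(\Pi g(\boldsymbol\theta))_c\,(\Pi h(\boldsymbol\theta))_c,$$

and identify bilinear forms with their matrices in the monomial basis. Given the states and budgets, the terms of $\widehat H$ are bounded and independent. The two client sets of a round are independent, so term $t$ has mean $(\Pi g(\boldsymbol\theta))_{c(t)}(\Pi h(\boldsymbol\theta))_{c(t)}$. With Assumption 1, this gives $\mathbb E\|\widehat H-H\|^2=O(1/T)$.

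Write $Q=P+g$ with $\deg g<M$. At $\widehat H=H$, the objective in line 4 is

$$\sum_{l=0}^{\bar n-M}\sum_c\omega_c\,(\Pi\Theta^lg(\boldsymbol\theta))_c^2.$$

This form is positive definite in $g$. Indeed, $\bar n-M+1\ge M-e(\Pi)$, so by Lemma 1 a nonzero null vector would make the degree of $\Pi$ at most $e(\Pi)-1$.

Thus, at $\widehat H=H$, the unique minimizer is $P$, the computed shares are $s_j>0$, and the weight polynomial $\psi$ satisfies $\psi(\theta_j)=p_j/s_j$. The Hessian is positive definite and $P$ has simple real roots, so lines 4–5 define a smooth function of $\widehat H$ near $H$. Hence there are $\delta_0,C>0$ such that, on the event $\mathcal E=\{\|\widehat H-H\|\le\delta_0\}$, the algorithm reaches line 6 and

$$|\hat\psi-\psi|_1\le C\|\widehat H-H\|.$$

Moreover, $\Pr(\mathcal E^c)=O(1/T)$.

Since $\deg\hat\psi<M$, a client's weight uses only $\xi_1,\dots,\xi_{M-1}$. Given its group, the weight is independent of $\xi_M$, which exists because $n\ge D\ge M$. Condition on all states and budgets and on the data before block $i$. On $\mathcal E$, the vector $\Delta^i$ has variance $O(1/\tau)$ and mean

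$$\sum_j\tilde s_j\,\hat\psi(\theta_j)\nabla F_j(\mathbf w^i),$$

where $\tilde s_j$ is the average share of group $j$ during the block. Assumption 1 gives $\mathbb E(\tilde s_j-s_j)^2=O(1/\tau)$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Delta^i-\nabla F(\mathbf w^i)\|^2\big]=O(1/\tau).$$

Smoothness implies

$$\|\nabla F(\mathbf w^i)\|^2\le2L\big(F(\mathbf w^i)-F(\mathbf w^{i+1})\big)+\|\Delta^i-\nabla F(\mathbf w^i)\|^2.$$

Average over $i<\tau$ on $\mathcal E$, and use $\|\nabla F\|\le G$ on $\mathcal E^c$. The result is $O(1/\tau)=O(1/\sqrt T)$.

*(b)* Take $\Pi',\boldsymbol\theta,\boldsymbol\theta'$ from Lemma 2, and move all entries of both vectors into $(0,1)$ by one increasing affine map. Let the groups be Bernoulli with these means, let $\phi(\xi)=\xi$, and let $f(w;\xi)=\log(1+\exp w)-\xi w$.

The probability of any sequence of $n$ bits is a polynomial of degree $n<D(\Pi)$ in the mean. So in every state, a client's data have the same law in both problems. The two objectives have derivatives $(1+\exp(-w))^{-1}-\bar\theta$ and $(1+\exp(-w))^{-1}-\bar\theta'$, where the averages $\bar\theta$ and $\bar\theta'$ differ. Their squares sum to at least $(\bar\theta-\bar\theta')^2/2$ at every $w$. Take $c_0=(\bar\theta-\bar\theta')^2/4$. ∎

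### Proof of Theorem 2

Constants $C,C_1$ depend only on $M,R,\alpha$, and $C_*$ is chosen last. Write $D=2M-1-e$ and $\sigma=\sigma(\Pi)$. After adjusting $C_*$, we may use $K$ separate clients per state for each of two steps. Put $\nu=\sqrt{d/K}$. Since $\sigma\le\sqrt R$ and $\gamma\le1$, condition (3) makes $K$ large and $\nu\le1$.

**Step 1: reduction to $M$ anchor models.** Call $g$ a *residual* if

$$g=f(\mathbf w;\cdot)-\sum_{a=1}^Mb_af(\mathbf w_a;\cdot),\qquad \mathbf w,\mathbf w_a\in\mathcal W,\quad |b_a|\le1.$$

Let $\boldsymbol\mu(g)=(\mathbb E_{\mathcal D_j}g)_j$. Let $g_i'$ and $g_i''$ be the averages of $g$ over two disjoint sets of $\lfloor n/2\rfloor$ samples of client $i$. Let $S_1(g)$ be the norm of the vector of per-state averages of $g_i'$, and let $S_2(g)$ be the average of $g_i'g_i''$ over all clients.

Let $\widetilde\Pi$ be the unobserved matrix of empirical group shares, with column averages $\tilde s_j$. We claim that, with probability at least $7/8$, we have $\|\widetilde\Pi-\Pi\|\le C_1/\sqrt K$ and, for all residuals,

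$$\big|S_1(g)-\|\widetilde\Pi\boldsymbol\mu(g)\|\big|\le\frac{C_1\nu}{\sqrt n},\tag{5}$$

$$\Big|S_2(g)-\sum_j\tilde s_j\mu_j(g)^2\Big|\le C_1\Big(\frac{\nu\|\boldsymbol\mu(g)\|}{\sqrt n}+\frac\nu n\Big).\tag{6}$$

The bound on $\widetilde\Pi$ is Chebyshev's inequality. For the others, condition on the clients' groups. Let $Z_i'(\mathbf w)$ and $Z_i''(\mathbf w)$ be the two centered averages of $f(\mathbf w;\cdot)$. They are sub-Gaussian with variance proxy $O(1/n)$, and independent across clients and halves.

Hoeffding's inequality and a union bound over $\mathcal W$ bound every sum of $Z_i'(\mathbf w)$, or of $Z_i''(\mathbf w)$, over one state and one group by $CK\nu/\sqrt n$. The products $Z_i'(\mathbf w)Z_i''(\tilde{\mathbf w})$ are centered, with sub-exponential norm $O(1/n)$. Bernstein's inequality [17] and a union bound over at most $4^d$ pairs bound their averages by $C(\nu+\nu^2)/n$. A residual has coefficients of total absolute value at most $M+1$, so expanding it gives (5) and (6).

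The estimator chooses anchors $\mathbf w_1,\dots,\mathbf w_M$ and vectors $\mathbf b(\mathbf w)\in[-1,1]^M$ such that every resulting residual $g_{\mathbf w}$ satisfies

$$S_1(g_{\mathbf w})\le C_1\nu/\sqrt n,\qquad S_2(g_{\mathbf w})\le C_1\nu/n.$$

Such a choice exists on the above event. Among the vectors $(F_j(\mathbf w))_j$, choose a basis of their span with maximal volume, that is, a barycentric spanner [18]. Pad it to $M$ anchors if necessary. Cramer's rule gives coefficients in $[-1,1]$ with $\boldsymbol\mu(g_{\mathbf w})=0$, and (5)–(6) show that they are admissible.

Now take any admissible choice and write $\boldsymbol\mu=\boldsymbol\mu(g_{\mathbf w})$. Since $\tilde s_j\ge\alpha/2$, (6) gives

$$\frac\alpha2\|\boldsymbol\mu\|^2\le\frac{C_1\nu\|\boldsymbol\mu\|}{\sqrt n}+\frac{2C_1\nu}n,$$

so $\|\boldsymbol\mu\|\le C\sqrt{\nu/n}$. Then (5) and $K^{-1/2}\le\nu\le1$ give

$$\sigma\|\boldsymbol\mu\|\le\|\widetilde\Pi\boldsymbol\mu\|+C_1\|\boldsymbol\mu\|/\sqrt K\le C\nu/\sqrt n.$$

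By (3), $\nu^2\le2\gamma^2\max\{\sigma,\gamma\}^2/C_*$. For large $C_*$ it follows that

$$\|\boldsymbol\mu(g_{\mathbf w})\|\le Cn^{-1/2}\min\{\sqrt\nu,\nu/\sigma\}\le\epsilon/2\quad\text{for all }\mathbf w.\tag{7}$$

**Step 2: locating the groups on the anchors.** Condition on Step 1 and let $\mathbf x_j=(F_j(\mathbf w_a))_a\in[0,1]^M$. Each fresh client forms $\bar n$ blocks of $m=\lfloor n/\bar n\rfloor\ge n/(4M)$ samples. It rounds each value $f(\mathbf w_a;\xi)$ independently to a bit with that mean. Let $N_a^{(i)}$ be the number of ones for anchor $a$ in block $i$. In group $j$ this count is $\operatorname{Bin}(m,x_{ja})$, and different blocks are independent.

A *feature* is a function $\chi(\mathbf x)=\Pr(\operatorname{Bin}(m,x_a)>s)$, indexed by $(a,s)$. For features $\chi_1,\dots,\chi_l$ with $l\le\bar n$, the event $\{N_{a_i}^{(i)}>s_i\text{ for all }i\le l\}$ has probability

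$$\sum_j\pi_{cj}\prod_{i\le l}\chi_i(\mathbf x_j)\tag{8}$$

in state $c$. These events are orthants in $\mathbb R^{M\bar n}$, a class of VC dimension at most $M\bar n$. For a class of VC dimension $V$, the expected maximal error of $K$-sample frequencies is $O(\sqrt{V/K})$ [17]. So with probability at least $7/8$, all frequencies are within $C/\sqrt K$ of (8).

Choose $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_M\in[0,1]^M$ and a pattern $\widehat\Pi$ with column averages at least $\alpha$ to minimize the largest discrepancy between (8) and the frequencies. The true and fitted values of (8) then differ by at most $\eta=2C/\sqrt K$.

Let $\delta$ be the Hausdorff distance between $\{\mathbf x_j\}$ and $\{\hat{\mathbf x}_j\}$ in the maximum norm, and suppose $\delta>0$. It is attained at a point $\mathbf x_*$ of one set. Write $\mathbf y_1,\dots,\mathbf y_M$ for the other set. Lemma 4 gives features with

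$$|\chi_i(\mathbf x_*)-\chi_i(\mathbf y_i)|\ge\delta':=\tfrac3{16}\min\{1,\sqrt m\,\delta\}.$$

Put $\Phi=M^{-1}\sum_iv_i\chi_i$ with $\mathbf v$ uniform on $[0,1]^M$. For each $i$, conditioning on the coordinates other than $v_i$ shows that $|\Phi(\mathbf x_*)-\Phi(\mathbf y_i)|<\delta'/(4M^2)$ has probability at most $1/(2M)$. Fix a $\mathbf v$ for which none of these events occurs.

Each $\Phi^l$ is a nonnegative combination of products of features, with total weight at most one. Since $D\le\bar n$, Lemma 3 applies to the numbers $\Phi(\mathbf x_j)$ and $\Phi(\hat{\mathbf x}_j)$. With (3), it gives

$$\frac{\delta'}{4M^2}\le C\big(\eta/\rho_e(\Pi)\big)^{1/D}\le C\,C_*^{-1/(2D)}\gamma.$$

For large $C_*$, we obtain $\min\{1,\sqrt m\,\delta\}\le\gamma/(4M^{3/2})<1$, and hence $\delta\le\epsilon/(2M)$.

Finally, define $\widehat F_i(\mathbf w)=\mathbf b(\mathbf w)^\top\hat{\mathbf x}_i$. By (7),

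$$|F_j(\mathbf w)-\widehat F_i(\mathbf w)|\le\epsilon/2+M\|\mathbf x_j-\hat{\mathbf x}_i\|_\infty,$$

which proves the theorem. ∎

### Proof of Theorem 3

Write $D=D(\Pi)$ and $\sigma=\sigma(\Pi)$. We bound the two terms separately.

**The term $\gamma^{-2D}$.** Take $\Pi'\in\mathcal U$ and $\boldsymbol\theta,\boldsymbol\theta'$ from Lemma 2. After a common increasing affine map, all entries lie in $[-1,1]$ and the two maxima are $\zeta$ and $-\zeta$ in some order, with $\zeta>0$. Put $\beta=4\epsilon/\zeta$. For small $c_0$ we have $n\beta^2\le1/16$.

Let a sample be a sign $\xi$ with mean $\beta\theta_j$ in the first problem and $\beta\theta_j'$ in the second. Use two models, with losses $1/2$ and $(1+\xi)/2$. The worst-group loss of the second model is $1/2+2\epsilon$ in one problem and $1/2-2\epsilon$ in the other. A successful algorithm must therefore distinguish the problems.

Relative to the sign with mean $\beta\theta_1$, the sign with mean $\beta x$ has density

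$$1+\beta(x-\theta_1)Y,\qquad Y=\frac{\xi}{1+\beta\theta_1\xi}.$$

Under the reference law, $\mathbb EY=0$ and $\mathbb EY^2\le4/3$. Let $\mathbb P_c$ and $\mathbb P_c'$ be the two laws of a client's data in state $c$. Expand their densities, relative to the $n$-fold reference law, in the orthogonal products of $Y_1,\dots,Y_n$. Coefficients of order below $D$ agree by Lemma 2, and those of order $l$ differ by at most $2(2\beta)^l$. The density of $\mathbb P_c$ is at least $\pi_{c1}$. Hence

$$\chi^2(\mathbb P_c'\,\|\,\mathbb P_c)\le\frac4{\pi_{c1}}\sum_{l=D}^n\binom nl\Big(\frac{16\beta^2}3\Big)^l\le C\gamma^{2D}.$$

If $n<D$, the sum is empty and no $K$ suffices. Otherwise, success requires total variation at least $1/2$ between the two experiments. Pinsker's inequality gives $CRK\gamma^{2D}\ge1/2$.

**The term involving $d$.** For $d<12$ the previous bound suffices, because $D\ge2$. Let $d\ge12$. Choose a unit vector $\mathbf u$ with $\|\Pi\mathbf u\|=\sigma$ and, changing its sign if necessary, $\max_ju_j\ge M^{-1/2}$. Now put $\beta=16\sqrt M\epsilon$, so that $n\beta^2\le1$ for small $c_0$.

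Let $\mathcal W=\{\pm1\}^d$ and draw a hidden $\mathbf v$ uniformly from $\mathcal W$. A sample is $(i,s,y)$, where $i\in[d]$ and $s\in\{\pm1\}$ are uniform. In group $j$, the sign $y$ has conditional mean $\beta u_j\mathbf 1\{s\ne v_i\}$. For the loss $f=\frac12+\frac12y\mathbf 1\{s=w_i\}$,

$$F_j(\mathbf w)=\frac12+\frac{\beta u_j}{4d}\,\#\{i:w_i\ne v_i\}.$$

Excess worst-group loss at most $\epsilon$ forces Hamming distance at most $d/4$ from $\mathbf v$. A fixed $\mathbf w$ achieves this with probability at most $\exp(-d/8)$. By Fano's inequality, the mutual information $I$ between $\mathbf v$ and the data satisfies

$$I\ge\frac34\cdot\frac d8-\log2\ge\frac d{32}.$$

On the other hand, a sample has density $1+\beta u_jy\mathbf 1\{s\ne v_i\}$ relative to the uniform law. The $\chi^2$ divergence of a client's data in state $c$ from the uniform law is therefore

$$\sum_{l=1}^n\binom nl\Big(\frac{\beta^2}2\Big)^l\Big(\sum_j\pi_{cj}u_j^l\Big)^2\le n\beta^2\sigma^2+(n\beta^2)^2.$$

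Thus $I\le CRK\gamma^2(\sigma^2+\gamma^2)$, which completes the proof. ∎

If group labels are revealed, the last divergence is at most $n\beta^2$. For $d\ge12$ this gives the oracle lower bound $\Omega(d\gamma^{-2})$ quoted after Corollary 3.1, and testing the bias of a coin gives it for smaller $d$. Hoeffding's inequality gives the matching upper bound.

### Proof of Proposition 1

We use one reduction throughout. Suppose (2) holds for a matrix with no zero column, and exactly $M'$ of the $\lambda_j$ are nonzero. Divide $\Gamma$ by $x-\theta_j$ for every other $j$. This leaves a curve of degree at most $e'=e-(M-M')\ge0$ through the remaining $M'$ columns.

*(i)* Those columns span at most $e'+1$ dimensions, so $r\le e'+1+M-M'=e+1$. All nearby matrices have rank at least $r$ and no zero column, so $\rho_{r-1}>0$. For $\kappa=\lfloor(M-1)/r\rfloor$, system (9) has at most $r\kappa<M$ independent equations in $\mathbf q$. Lemma 1 gives $e\le M-1-\kappa$.

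*(ii)* The Fourier expansion factors the count matrix into two Vandermonde matrices and invertible diagonal matrices, so its rank is $2\ell+1$. Shift all times and phases so that no phase equals $\pi$, and put $\theta_j=\tan(\varphi_j/2)$. The functions

$$\Gamma_c(x)=(1+x^2)^\ell S(t_c-2\arctan x)$$

are polynomials of degree at most $2\ell$ and satisfy (2). Part (i) gives $e=2\ell$ and regularity.

*(iii) Regularity.* Each set $\{A:e(A)<e\}$ is semialgebraic by the Tarski–Seidenberg theorem. The closure of a semialgebraic set exceeds it by a set of smaller dimension [19], hence of measure zero. So almost every matrix is regular.

*Upper bound in (4).* Apply the reduction with $e=e(A)$. If $M'\le2$ and no two columns are proportional, then $e'\ge M'-1$, so $D=M$.

If $M'\ge3$, a real Möbius substitution moves three nodes to $0,1,\infty$, where evaluation at $\infty$ means taking the coefficient of $x^{e'}$. One of the scalars $\lambda_j$ can be normalized to 1. The $R\times M'$ submatrix is then a smooth function of $R(e'+1)+2M'-4$ parameters. Outside a null set, this number must be at least $RM'$. Hence

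$$D-M=M'-1-e'\le(2M'-4)/R\le(2M-4)/R.$$

*Lower bound in (4).* Let $J=\lfloor(M-1)/(R+1)\rfloor$ and choose disjoint sets $I_1,\dots,I_J\subset\{2,\dots,M\}$ of size $R+1$.

Any $R+2$ real points in general position in $\mathbb P^{R-1}$ lie on a real rational curve of degree $R-1$. In suitable coordinates the points are the $R$ coordinate points, $\mathbf 1$ and $\mathbf y$, and the curve is $x\mapsto[(x-1/y_c)^{-1}]_c$. After reparametrizing, for almost every matrix and each $b\in[J]$ we obtain $\Gamma_b$ of degree at most $R-1$ with

$$\Gamma_b(0)=\mathbf a_1,\qquad\Gamma_b(\theta_j)=\lambda_j\mathbf a_j\quad(j\in I_b),$$

where the $\lambda_j$ are nonzero and the $\theta_j$, $j\in I_b$, are distinct and nonzero. Consider

$$\Psi_\delta(x)=\mathbf a_1+\sum_{b=1}^J\Big(\Gamma_b\Big(\frac\delta{x-b}\Big)-\mathbf a_1\Big).$$

Clearing denominators gives a polynomial map of degree at most $J(R-1)$. As $\delta\to0$, we have $\Psi_\delta(0)\to\mathbf a_1$ and $\Psi_\delta(b+\delta/\theta_j)/\lambda_j\to\mathbf a_j$ for $j\in I_b$.

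Replace these columns by their approximations and skip the other $M-1-J(R+1)$. The resulting matrices converge to the given one and have degree at most $M-1-2J$. By regularity, $e\le M-1-2J$, which is the lower bound.

*Equality for $R=2,3$.* For $R=2$, take $\Gamma(x)=(1,x)$ and $\theta_j=a_{2j}/a_{1j}$.

For $R=3$, we use the theorem of Itenberg, Kharlamov and Shustin [20]: through any $3m-1$ generic points of the real projective plane there passes an irreducible real rational curve of degree $m$. Take $m=\lceil(M+1)/3\rceil$ and add generic points to the $M$ profiles to reach $3m-1$.

Generic points are smooth points of such a curve. Indeed, rational plane curves of degree $m$ form a family of dimension $3m-1$, so configurations containing a singular point have dimension at most $6m-3<2(3m-1)$. The points therefore lift to distinct real points of the normalization, which is a real projective line. Choosing an affine parameter gives (2), so $e\le m$. Thus $D\ge2M-1-m=M+\lfloor(2M-4)/3\rfloor$. ∎

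## APPENDIX C: KEY LEMMAS

The first lemma is the classical duality of generalized Reed–Solomon codes, applied to each row.

**Lemma 1.** *Let $A\in\mathbb R^{R\times M}$ and $0\le\kappa\le M$. Then $e(A)\le M-1-\kappa$ if and only if there are $\boldsymbol\theta$ with distinct entries and $\mathbf q\ne0$ such that*

$$A\Theta^l\mathbf q=0,\qquad0\le l<\kappa.\tag{9}$$

*Proof.* The sum $\sum_jh(\theta_j)/P'(\theta_j)$ is the coefficient of $x^{M-1}$ in the interpolant of $h$, so it vanishes if $\deg h\le M-2$. Hence the vectors $(g(\theta_j)/P'(\theta_j))_j$ with $\deg g\le M-1-\kappa$ are orthogonal to $(\theta_j^l)_j$ for all $l<\kappa$. By dimension, they form the whole orthogonal complement. Applying this to each vector $(a_{cj}q_j)_j$ shows that (9) is equivalent to (2) with $\lambda_j=q_jP'(\theta_j)$. ∎

**Lemma 2.** *Every neighborhood of a positive pattern $\Pi$ contains a positive pattern $\Pi'$ for which there are $\boldsymbol\theta$ and $\boldsymbol\theta'$, each with distinct entries, such that*

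$$\Pi h(\boldsymbol\theta)=\Pi'h(\boldsymbol\theta')\quad\text{whenever }\deg h<D(\Pi),$$

*while $\sum_j\theta_j\ne\sum_j\theta_j'$ and $\max_j\theta_j\ne\max_j\theta_j'$.*

*Proof.* Let $\kappa=M-1-e(\Pi)$ and take a solution of (9). We first arrange that

$$\sum_jq_j/P'(\theta_j)\ne0,\qquad q_j\ne0\text{ at the largest }\theta_j.\tag{10}$$

If $\kappa\le1$, then (9) does not involve $\boldsymbol\theta$. We may take $\mathbf q$ nonconstant: it is arbitrary when $\kappa=0$, and $\Pi\mathbf 1\ne0$ when $\kappa=1$. Relabel so that $q_1\ne0$ and $q_1\ne q_2$, and take $\theta_1>\theta_2>\cdots>\theta_M$. The sum in (10) diverges as $\theta_1\downarrow\theta_2$, so (10) can be met.

If $\kappa\ge2$, replace $\theta_j$ by $1/(y-\theta_j)$ and $q_j$ by $q_j(y-\theta_j)^{\kappa-1}$. This preserves (9). In terms of the old values, the new sum in (10) is

$$P(y)\sum_j\frac{q_j}{P'(\theta_j)}(y-\theta_j)^{M+\kappa-3}.$$

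The exponent is at least $M-1$, so these $M$ powers are linearly independent and the expression has finitely many zeros. Choose $y$ outside them and slightly above some $\theta_j$ with $q_j\ne0$. Then (10) holds.

Let $g$ have degree below $M$ with $g(\boldsymbol\theta)=\mathbf q$, and put $Q=P+\delta g$. For small $\delta\ne0$, it has distinct real roots

$$\theta_j'=\theta_j-\delta q_j/P'(\theta_j)+O(\delta^2).$$

By (10), both the sum and the maximum change. Let $\Lambda_i$ be the Lagrange basis at $\boldsymbol\theta'$ and put $\pi_{ci}'=\sum_j\pi_{cj}\Lambda_i(\theta_j)$. The rows of $\Pi'$ sum to one, and $\Pi'\to\Pi$ as $\delta\to0$. So $\Pi'$ is a positive pattern for small $\delta$.

If $\deg h<D(\Pi)=M+\kappa$, write $h=QB+h_0$ with $\deg B<\kappa$ and $\deg h_0<M$. Since $Q(\boldsymbol\theta)=\delta\mathbf q$, (9) gives $\Pi(QB)(\boldsymbol\theta)=0$. Therefore

$$\Pi h(\boldsymbol\theta)=\Pi h_0(\boldsymbol\theta)=\Pi'h_0(\boldsymbol\theta')=\Pi'h(\boldsymbol\theta').\qquad∎$$

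**Lemma 3.** *Let $\Pi,\widehat\Pi$ be patterns with column averages at least $\alpha$, and let $\mathbf x,\hat{\mathbf x}\in[0,1]^M$, with repeated entries allowed. Let $0\le e\le M-1$, $D=2M-1-e$ and $\rho=\rho_e(\Pi)>0$. Suppose that*

$$\Big|\sum_j\pi_{cj}x_j^l-\sum_j\hat\pi_{cj}\hat x_j^l\Big|\le\eta\qquad(c\in[R],\ 0\le l\le D).$$

*Then the Hausdorff distance between $\{x_j\}$ and $\{\hat x_j\}$ is at most $C(\eta/\rho)^{1/D}$, where $C=C(M,R,\alpha)$.*

*Proof.* We first construct a monic polynomial of degree only $D$ that is small at all $2M$ points. Let $Q=\prod_j(x-\hat x_j)$, $\mathbf q=Q(\mathbf x)$ and $\kappa=M-1-e$. We claim that some nonzero real polynomial $B$ of degree at most $\kappa$ satisfies

$$\rho\,\|(QB)(\mathbf x)\|\le\|\Pi(QB)(\mathbf x)\|.\tag{11}$$

If $B\mapsto(QB)(\mathbf x)$ has a nontrivial kernel, take $B$ in it. Otherwise its image $V$ has dimension $\kappa+1$, and $\mathbf q\ne0$. Take vectors $\boldsymbol\theta\to\mathbf x$ with distinct entries, and let $E_{\boldsymbol\theta}$ be the orthogonal projector onto $\operatorname{span}\{\Theta^l\mathbf q:0\le l\le\kappa\}$. The limiting spanning vectors are independent, so $E_{\boldsymbol\theta}$ converges to the projector $E$ onto $V$.

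By Lemma 1, $\Pi(I-E_{\boldsymbol\theta})$ has degree at most $M-2-\kappa=e-1$. Hence $\|\Pi E_{\boldsymbol\theta}\|\ge\rho$, and so $\|\Pi E\|\ge\rho$. This proves (11).

Rescale $B$ to equal $\prod_i(x-z_i)/(1+|z_i|)$, where the $z_i$ are its complex roots. Then $|QB|_1\le2^M$. Since $QB$ has degree at most $D$ and vanishes at every $\hat x_j$, the hypothesis and (11) give

$$\|(QB)(\mathbf x)\|\le\sqrt R\,2^M\eta/\rho.$$

Let $y_i$ be the point of $[0,1]$ nearest to $z_i$, and put $y_i=0$ for $\deg B<i\le\kappa$. For $x\in[0,1]$ and $i\le\deg B$,

$$|x-y_i|\le3|x-z_i|/(1+|z_i|).$$

For $|z_i|\le2$ this follows from $|x-y_i|\le|x-z_i|$, and for $|z_i|>2$ the right side is at least 1. Thus $U=Q\prod_{i\le\kappa}(x-y_i)$ is monic of degree $D$, has roots $t_1,\dots,t_D\in[0,1]$, and satisfies

$$U(\hat x_j)=0,\qquad|U(x_j)|\le C\eta/\rho\qquad(j\in[M]).\tag{12}$$

Let $\delta\in(0,1]$ be the Hausdorff distance, attained at a point $x_*$ of one of the sets. Fix a smooth $\varphi_0\ge0$ supported in $[-1,1]$ with $\varphi_0(0)=1$, and put $\varphi(x)=\varphi_0((x-x_*)/\delta)$. Newton's interpolation formula, with repeated nodes allowed, reads

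$$\varphi(x)=\sum_{l=0}^{D-1}\varphi[t_1,\dots,t_{l+1}]\prod_{i\le l}(x-t_i)+\varphi[t_1,\dots,t_D,x]\,U(x).$$

A divided difference of order $l$ is at most $\|\varphi^{(l)}\|_\infty/l!\le C\delta^{-D}$ in absolute value.

Integrate this identity against the two mixtures, averaged over the states, and subtract. The left side has absolute value at least $\alpha$, because $\varphi(x_*)=1$ and $\varphi$ vanishes on the other set. On the right, the moment hypothesis controls the sum and (12) controls the remainder. Hence

$$\alpha\le C\delta^{-D}(\eta+\eta/\rho).$$

Since $\rho\le\|\Pi\|\le\sqrt R$, the lemma follows. ∎

**Lemma 4.** *For $m\ge1$ and $0\le x<y\le1$, some integer $s$ satisfies*

$$\Pr(\operatorname{Bin}(m,y)>s)-\Pr(\operatorname{Bin}(m,x)>s)\ge\tfrac3{16}\min\{1,\sqrt m\,(y-x)\}.$$

*Proof.* By monotonicity, assume $y-x\le m^{-1/2}$. The derivative of $\Pr(\operatorname{Bin}(m,u)>s)$ in $u$ is $m\Pr(\operatorname{Bin}(m-1,u)=s)$. The interval $[(m-1)x-\sqrt m,\ (m-1)y+\sqrt m]$ contains at most $4\sqrt m$ integers. By Chebyshev's inequality, it has probability at least $3/4$ under $\operatorname{Bin}(m-1,u)$ for every $u\in[x,y]$. The differences at these integers therefore sum to at least $\frac34m(y-x)$, and the largest satisfies the claim. ∎
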